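\documentclass{article}

\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{lm}{Lemma}
\newtheorem{tw}{Theorem}
\newtheorem{wn}{Corollary}
\newtheorem{uw}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\fl}[1]{#1^{[\eps]}}
\newcommand{\rd}{\operatorname{rd}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\K}{\mathbb{K}}

\begin{document}

\title{Round-to-nearest errors in the recursive computation\\
of Cauchy principal value integrals of analytic functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We analyse the computation of $\mathrm{p.v.}\!\int_{-1}^{1}f(x)(x-\tau)^{-1}dx$
by recursive bisection with a local acceptance test, without a statistical
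hypothesis on the round-off errors. The function $f$ is analytic and not a
polynomial. Its arguments and values are rounded to nearest, and the other
operations are exact. The basic rule is open, symmetric and positive, with
algebraic nodes. We count the machine numbers $\tau$ in an interval and let
their spacing $\eps$ tend to zero. For an error estimator of even order
$p\ge4$ satisfying an algebraic condition, the critical tolerance is
$\eps^{p/(p+1)+o(1)}$. For the $(15,7)$ Gauss--Kronrod pair, the cost jumps
there from about $\eps^{-1/15}$ to at least about $\eps^{-2/5}$. For tolerances
that are larger powers of $\eps$, apart from a discrete set of exponents, we
find the limit law of the round-off error. It differs from the law given by
independent errors. Its tails are exponential, and we find their exact rate
unless $f'$ is small. In particular, the worst-case order $\eps\log(1/\eps)$
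is attained by actual rounding errors for every such $f$.
\end{abstract}

%=====================================================================
\section{Introduction}
%=====================================================================

The subject of this paper is the floating point evaluation of
\begin{equation}
  I_\tau(f)=\mathrm{p.v.}\!\int_{-1}^{1}\frac{f(x)}{x-\tau}\,dx
  \qquad(-1<\tau<1).
\label{CPV}
\end{equation}
Keller and Wr\'obel \cite{KW} combine subtraction of the singularity with
Longman's symmetrisation \cite{Longman}, and pass the resulting regular
integrals to an ordinary adaptive quadrature. An error $\eps$ in a value of $f$
at distance $x$ from $\tau$ then becomes an error $\eps/x$ in the integrand.
They prove that the total effect is $O(\eps\log(1/x_{00}))$, where $x_{00}$ is
the smallest node. They also replace the rounding errors by independent random
variables, and the adaptive mesh by a uniform one. This model gives $O(\eps)$,
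and large multiples of $\eps$ have doubly exponentially small probability in
it. The two estimates are then used to choose the tolerance.

Such models have a long history. See \cite{Widrow} for quantisation theory,
\cite{HM} for probabilistic error analysis, and \cite{MW} for the noise in
computed functions. The distribution of a single rounding error with a random
input is studied in \cite{CDRS}. Jimenez, Wang and Wang \cite{JWW} show that
the quantisation errors in a redundant linear system are asymptotically
pairwise independent, but not independent. These results do not describe the
computation of (\ref{CPV}). Here all errors are determined by the single number
$\tau$, the nodes approach each other as the precision grows, and the mesh
itself depends on the errors.

So two questions remain. How small may the tolerance be? And how is the actual
error distributed when $\tau$ runs through the machine numbers? We answer both
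for the classical recursive scheme, in which each subinterval receives a share
of the tolerance proportional to its length (see \cite{Gonnet}). We assume that
$f$ is analytic, not a polynomial, and correctly rounded, that the other
operations are exact, and that the basic rule is open, symmetric and positive,
with algebraic nodes. The results are asymptotic as $\eps\to0$.

First, let the error estimator have even order $p$, and let the tolerance be
$\eps^\theta$. For $\theta<p/(p+1)$ the cost is $O(\eps^{-\theta/p})$, as in
exact arithmetic. For $p/(p+1)<\theta\le1$ it is at least
$\eps^{1-3\theta/2+o(1)}$ for most $\tau$, under an algebraic condition which
the $(15,7)$ Gauss--Kronrod pair satisfies (Theorem~\ref{ThTol}). Thus neither
$C\eps$ nor $C\eps\log(1/\eps)$ is a safe tolerance for the recursive scheme
with that pair.

Second, let the mesh have about $\eps^{-1/s}$ subintervals, where $d<s<d+1$ for
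an integer $d\ge1$. It may be uniform, or adaptive with a tolerance in the safe
range. Then the round-off error divided by $\eps$ has an explicit limit law
(Theorem~\ref{ThLaw}). The errors in the arguments follow a random linear
function modulo $1$, and the errors in the values follow a random polynomial of
degree $d$.

Third, the proportion of $\tau$ for which the error exceeds $\lambda\eps$ decays
only exponentially in $\lambda$, up to $\lambda=c\log(1/\eps)$
(Theorem~\ref{ThTail}). Unless $f'$ is small, the rate is
$\gamma_Q/\max|f'|$, after a normalisation of $f$. Here $\gamma_Q$ depends on
the weights and on the rational relations between the nodes. If only the values
are rounded and the nodes are rational, the rate is $1+d(d+1)/2$.

The closest mathematical work concerns the series $\sum(\frac12-\{nx\})/n$,
a relative of our limit in the case of rational nodes and linear phase. Bettin
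\cite{Bettin} proved an exponential bound for its tails, and Maier and Rassias
\cite{MR} found the asymptotics of its moments. Our treatment of polynomial
phases borrows the separation into major and minor arcs that Arkhipov and
Oskolkov \cite{AO} used to bound $\sum_{n\ne0}\exp(2\pi iP(n))/n$. With the
discontinuous rounding function in place of the exponential, that sum is
unbounded.

Section~\ref{SecSet} specifies the computation, and Section~\ref{SecTools}
collects three tools. The tolerance is studied in Section~\ref{SecTol} and the
error in Section~\ref{SecErr}. In Section~\ref{SecEx} we work out the constants
for particular rules.

%=====================================================================
\section{The integral, the arithmetic and the algorithm}\label{SecSet}
%=====================================================================

Throughout, $f$ is real analytic on $[-1,1]$ and is not a polynomial. We put
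$F(z)=f(1-z)$. By $\rd$ we denote rounding to nearest in a binary floating point
system with unbounded exponents and any rule for ties.

Fix a nondegenerate compact interval $J\subset(0,1)$ such that each of $J$ and
$|f|(J)$ lies strictly between two consecutive powers of two. All but countably
many points of $(0,1)$ have such a neighbourhood, and negative $\tau$ are
handled by reflection. After multiplying $f$ by a power of two, we may assume
that the machine numbers have the same spacing $\eps$ in $J$ and in $f(J)$.
We take $\tau$ uniformly from $J_\eps=J\cap\eps\Z$. So the probability of an
event concerning the computation is simply a proportion of machine numbers.

Let $\delta=1-\tau$. The part of (\ref{CPV}) over $[\tau-\delta,\tau+\delta]$ is
\begin{equation}
  \int_0^1h(u)\,du,\qquad h(u)=\frac{f(\tau+\delta u)-f(\tau-\delta u)}{u}.
\label{hDef}
\end{equation}
The rest of (\ref{CPV}) has a bounded kernel and amplifies errors by a bounded
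factor, so we study (\ref{hDef}) only. The computed integrand $\fl h$ is
obtained by replacing $f$ with
\[
  \fl f(y)=\rd f(\rd y)\quad(\text{case }\sigma=1)
  \qquad\text{or}\qquad
  \fl f(y)=\rd f(y)\quad(\text{case }\sigma=0).
\]
All other operations are exact. The normalised error
$\omega(y)=(\fl f(y)-f(y))/\eps$ is bounded. Let $\rho(t)$ be the integer
nearest to $t$, minus $t$. At half-integers either of the values $\pm\frac12$
is allowed. For $y$ in a neighbourhood of $J$,
\begin{equation}
  \omega(y)=t+\rho\big(f(y)/\eps+t\big),\qquad
  t=\sigma f'(y)\rho(y/\eps)+O(\eps).
\label{omega}
\end{equation}

The basic rule is $Q(\psi)=\sum_{j=0}^mB_j\psi(x_j)$. Its nodes
$0<x_0<\dots<x_m<1$ are algebraic numbers, and
\[
  B_j>0,\qquad\sum_jB_j=1,\qquad x_{m-j}=1-x_j,\qquad B_{m-j}=B_j .
\]
Let $\K=\Q(x_0,\dots,x_m)$, and let $n_Q$ be the degree of this field.

An \emph{estimator of order $p$} is a seminorm $\nu$ on $\R^{m+1}$ that vanishes
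on $(x_j^r)_j$ for $0\le r<p$, but not for $r=p$. It may be the modulus of one
null rule, or a norm of several. We assume that $p\ge2$ is even. For
$I=[u,u+\ell]$ we write $\nu(\psi,I)=\nu\big((\psi(u+\ell x_j))_j\big)$, so that
the local error estimate is $\ell\,\nu(\psi,I)$. The \emph{recursion with
tolerance $T$} starts from $[0,1]$. It accepts $I$ if $\nu(\fl h,I)\le T$, and
otherwise treats both halves of $I$ in the same way. Its \emph{cost} is the
number, possibly infinite, of intervals examined.

The round-off error on a mesh $\mathcal P$ is
\[
  \mathcal E(\tau)=\sum_{[u,u+\ell]\in\mathcal P}
     \ell\sum_jB_j\,(\fl h-h)(u+\ell x_j).
\]
In the adaptive case, $\mathcal P$ is the mesh produced from the rounded values.
Put $\Lambda=\bigcup_j(x_j+\Z)$ and $B(x_j+n)=B_j$. For the uniform mesh of
step $\ell$, the symmetry of $Q$ gives
\begin{equation}
  \frac{\mathcal E(\tau)}{\eps}
  =\sum_{x\in\Lambda,\ |x|<1/\ell}\frac{B(x)}{x}\,\omega(\tau+\delta\ell x).
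\label{Unif}
\end{equation}

We write $\T=\R/\Z$, $\|\cdot\|$ for the distance to zero in $\T^n$, and
$\ee(t)=\exp(2\pi it)$. The positive constants $c$, $C$ and those implied by
$O$, $\ll$ and $\asymp$ may depend on $f$, $J$, $Q$, $\nu$ and on fixed
exponents. They may change from line to line. We always take $\eps$ small
enough.

%=====================================================================
\section{Three tools}\label{SecTools}
%=====================================================================

We regard functions of $\tau$ as functions of $z=\delta\in\eps\Z$. Fix a small
convex complex neighbourhood $\Omega$ of $[0,1]$. A family of functions,
holomorphic in $\Omega$ and real on $[0,1]$, is \emph{admissible} if it is
uniformly bounded and no sequence in it tends to zero locally uniformly.

\begin{lm}\label{LmAn}
The following estimates are uniform for $\varphi$ in an admissible family.

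\noindent{\rm(a)} $\Pr(|\varphi(\delta)|\le t)\ll t^c$ for $t\ge\eps$.

\noindent{\rm(b)} If $\Psi$ is real, $\Psi''=A\varphi$ with $A\ne0$, and
$J'\subset J$ is an interval, then
\[
  \big|\E\,\ee(\Psi(\delta))1_{\tau\in J'}\big|\ll(|A|^{-1}+\eps^2|A|)^c .
\]
\end{lm}
\begin{proof}
By Montel's theorem the closure of the family is compact, and it does not
contain zero. By Hurwitz's theorem, every function near a given element of the
closure is a monic polynomial of fixed degree times a function bounded away
from zero on $[0,1]$. Hence $\{z\in[0,1]:|\varphi(z)|\le t\}$ is covered by
$O(1)$ intervals of length $O(t^c)$. This gives (a).

On the remaining intervals $|A|t\le|\Psi''|\ll|A|$. Van der Corput's estimate
\cite[Theorem~5.9]{Titch} says that a sum of $\ee(g(n))$ over $M$ consecutive
integers is $O(\alpha M\mu^{1/2}+\mu^{-1/2})$ if $\mu\le|g''|\le\alpha\mu$.
Put $\Delta=|A|^{-1}+\eps^2|A|\ge\eps$. The expression in (b) is then
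$O(t^c+\eps+t^{-1/2}\Delta^{1/2})$, and we take $t=\Delta^{1/2}$.
\end{proof}

We shall often combine (b) with two facts. The functions
$F_r(z)=\big(z^rf^{(r)}(1-z)\big)''/r!$ are not identically zero, because $f$ is
not a polynomial. They satisfy $|F_r|\le C^{r+1}$ in $\Omega$, and for small
$u_i$
\begin{equation}
  \frac{d^2}{dz^2}\sum_ik_i\,f(1-z+zu_i)=\sum_{r\ge0}\mu_rF_r(z),
  \qquad\mu_r=\sum_ik_iu_i^r .
\label{Mom}
\end{equation}
Next, let $y\ne0$ be a combination of fixed algebraic numbers with integer
coefficients of modulus at most $H$. Taking the norm of $y$ shows that
\begin{equation}
  H^{-C}\ll|y|\ll H.
\label{Liou}
\end{equation}

The second tool is a standard smoothing argument.

\begin{lm}\label{LmCo}
Let $H\ge2$, let $Z$ be a random variable with $O(H)$ values, and let
$\Theta,\Theta'$ be random points of $\T^n$. Suppose that
\[
  \big|\E\big(\ee(k\cdot\Theta)-\ee(k\cdot\Theta')\big)1_{Z=i}\big|\ll H^{-n-2}
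\]
for all $i$ and all $k\in\Z^n$ with $|k|_\infty\le H$. Then there is a joint
realisation, preserving the laws of $(Z,\Theta)$ and $(Z,\Theta')$, in which
$\E\|\Theta-\Theta'\|\ll H^{-1/2}$.
\end{lm}
\begin{proof}
Add to each point an independent perturbation whose density is the product
Fej\'er kernel of order $\lfloor H\rfloor$. Its mean size is $O(H^{-1}\log H)$.
By comparing Fourier coefficients, the two perturbed laws, taken jointly with
$Z$, are at total variation distance $O(H\cdot H^n\cdot H^{-n-2})$. Couple them
so that $Z$ is common and the points agree with probability $1-O(1/H)$.
\end{proof}

In our applications $Z$ is the \emph{cell} containing $\tau$, in a partition of
$J$ into $O(H)$ intervals of length at most $1/H$.

The third tool deals with the discontinuities in (\ref{omega}). For
$v\in\{1,\frac12,\frac14,\dots\}$ put $\rho_v(t)=v\rho(t/v)$, and put $\rho_0=0$.
On $\T^2$ define
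\[
  \Xi_{a,v,w}(\phi,\psi)=a\rho_v(\phi)+\rho_w\big(\psi+a\rho_v(\phi)\big),
  \qquad\Xi_a=\Xi_{a,1,1}.
\]
These functions have mean zero.

\begin{lm}\label{LmSt}
Let $a=O(1)$, $v$ and $w$ be functions of $Z$, and let $(\phi',\psi')$ be
uniform on $\T^2$ and independent of $Z$. Suppose that $\|\phi-\phi'\|$,
$\|\psi-\psi'\|$ and $|t-a\rho_v(\phi)|$ have means at most $\Delta\le1$. Then
\[
  \E\big|t+\rho_w(\psi+t)-\Xi_{a,v,w}(\phi',\psi')\big|\ll\Delta^{1/4}.
\]
\end{lm}
\begin{proof}
We have $\|\phi-\phi'\|\le\Delta^{1/2}$ except with probability $\Delta^{1/2}$.
Then $|\rho_v(\phi)-\rho_v(\phi')|\le\Delta^{1/2}$, unless $\phi'$ is within
$\Delta^{1/2}$ of a jump. Given $Z$, the latter has probability at most
$2\Delta^{1/2}/v$, and the difference never exceeds $v$. So
$\E|t-a\rho_v(\phi')|\ll\Delta^{1/2}$. Repeat the argument for $\rho_w$, using
that $\psi'+a\rho_v(\phi')$ is uniform given $Z$.
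\end{proof}

%=====================================================================
\section{Choosing the tolerance}\label{SecTol}
%=====================================================================

Put $G(\delta,u)=\nu((x_j^p)_j)\,h^{(p)}(u)/p!$. For $I=[u,u+\ell]\subset[0,1]$,
Taylor's formula and the boundedness of $\omega$ give
\begin{equation}
  \nu(h,I)=\ell^p\big(|G(\delta,u)|+O(\ell)\big),\qquad
  |\nu(\fl h,I)-\nu(h,I)|\ll\frac{\eps}{u+\ell}.
\label{Est}
\end{equation}
We first show that the exact estimate is rarely small by accident.

\begin{lm}\label{LmSub}
Uniformly in $I=[u,u+\ell]\subset[0,1]$, $y\in\R$ and $\eps\le t\le1$,
\[
  \Pr\big(\nu(h,I)\le t\ell^p\big)\ll t^c,\qquad
  \Pr\big(|G(\delta,u)-y|\le t\big)\ll t^c .
\]
\end{lm}
\begin{proof}
Write $F(z)=\sum a_kz^k$ near zero. Infinitely many $a_k$ are nonzero. The
coefficient of $z^k$ in $h(u)$ is $-2a_k\sum_{i\ \mathrm{odd}}\binom kiu^{i-1}$.
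As $p$ is even, its $p$th derivative in $u$ is nonzero when $u\ge0$, $k>p$ and
$a_k\ne0$. So $G(\cdot,u)$ is never constant. By compactness, the functions
$G(\cdot,u)-y$ with $0\le u\le1$ and bounded $y$ form an admissible family.
Lemma~\ref{LmAn}(a) gives the second bound, which is trivial for large $|y|$.

Choose a linear functional $(c_j)$ dominated by $\nu$ with
$\sum c_jx_j^p\ne0$. The function $\ell^{-p}\sum c_jh(u+\ell x_j)$ of $z$ extends
continuously to $\ell=0$, where it is a nonzero multiple of $G(\cdot,u)$. For
$\ell>0$ it has the form $\sum b_iF(zs_i)$, with distinct $s_i>0$ and
$(b_i)\ne0$. It is not identically zero, since $\sum b_is_i^k\ne0$ for all large
$k$. So these functions also form an admissible family.
\end{proof}

\subsection{Above the critical tolerance}

\begin{lm}\label{LmMesh}
Fix $\eta>0$ and then a small $\kappa>0$. Let $T=N^{-p}$, where $N\to\infty$ and
$N^{p+1}\le\eps^{\eta-1}$. Let $w\asymp N^{-\kappa}$ be a power of two.

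\noindent{\rm(a)} For every $\tau$, all examined intervals have length $\gg1/N$.

\noindent{\rm(b)} For a dyadic interval $U=[u,u+w]$, let $\ell_U(\tau)$ be the
largest power of two with $\ell_U^p\max\{|G(\delta,u)|,w^{1/2}\}\le T$. Then
$1/N\ll\ell_U\le1/(wN)$. With probability $1-O(N^{-c})$, the recursion divides
$U$ into equal parts of length $\ell_U$.
\end{lm}
\begin{proof}
For $\ell\gg1/N$, the last term of (\ref{Est}) is $O(\eps^\eta\ell^p)$. So all
intervals of length between $c/N$ and $2c/N$ pass the test if $c$ is small.
This proves (a).

By Lemma~\ref{LmSub}, the following hold except with probability
$O(w^c\log N)$. Every dyadic $I\supset U$ has $\nu(h,I)>w|I|^p$. The number
$|G(\delta,u)|$ differs by more than $w^{1/2}$ from zero and from $T\ell^{-p}$,
for all powers of two $\ell\le1$. In that case every dyadic $I\supset U$ is
rejected, since $w^{p+1}-O(\eps/w)>T$. For $I\subset U$ of length
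$\ell\ge\ell_U$ we have $\nu(\fl h,I)=\ell^p(|G(\delta,u)|+O(w))$. Such an $I$
is therefore accepted exactly when $\ell=\ell_U$.
\end{proof}

\subsection{Below the critical tolerance}

Smaller tolerances lie below the bound (\ref{Est}) for the noise near $u=0$.
This alone does not force a rejection, because a null rule may annihilate the
rounding errors. To exclude that, we use the condition
\begin{equation}
  \nu\big(\pi(x_0^2),\dots,\pi(x_m^2)\big)\ne0
  \quad\text{for some $\Q$-linear map }\pi:\K\to\Q .
\label{Gal}
\end{equation}
For $p>2$ it requires irrational nodes.

\begin{tw}\label{ThTol}
Under the assumptions of Section~\ref{SecSet}, let $T=\eps^{\theta+o(1)}$ with
$0<\theta\le1$.

\noindent{\rm(a)} If $\theta<p/(p+1)$, the cost is $O(T^{-1/p})$ for every
$\tau\in J_\eps$.

\noindent{\rm(b)} If $\theta>p/(p+1)$ and (\ref{Gal}) holds, then for every
$\eta>0$ the cost exceeds $\eps^{1-3\theta/2+\eta}$ with probability tending
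to $1$.
\end{tw}

For $p\ge4$ and small $\eta$, the bound in (b) is larger than $T^{-1/p}$ by a
power of $1/\eps$.

\begin{proof}
Part (a) follows from Lemma~\ref{LmMesh}(a). For (b), take $\eta$ small and
choose powers of two
\[
  u_0\asymp\eps^{1-\theta+\eta},\qquad\ell_0\asymp\eps^{\theta/2-\eta}.
\]
Then $Tu_0/\eps\le\eps^{\eta/2}$ and $u_0\ell_0^2\asymp\eps^{1-\eta}$. We claim
that each dyadic $I=[u,u+\ell]$ with $\ell\ge\ell_0$ that meets $(u_0,2u_0)$
passes the test with probability $O(\eps^c)$. Given this, each dyadic interval
of length $\ell_0$ in $[u_0,2u_0]$ is reached with probability
$1-O(\eps^c\log(1/\eps))$. By Markov's inequality, at least half of them are
reached with probability tending to $1$. Their number is
$\asymp\eps^{1-3\theta/2+2\eta}$, and $\eta$ is arbitrary.

Let $\kappa>0$ be much smaller than $\eta$. If $u_0\ell^p\ge\eps^{1-\kappa}$,
Lemma~\ref{LmSub} gives $\nu(h,I)>\eps^{1-\kappa/2}/u_0$ with probability
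$1-O(\eps^c)$. Both $T$ and the noise in (\ref{Est}) are $O(\eps/u_0)$, so $I$
is then rejected.

Now let $u_0\ell^p<\eps^{1-\kappa}$. Since $\theta/p>1-\theta$, for small $\eta$
we have $\ell/u_0\le\eps^\eta$, and so $u\asymp u_0\ll\eps^\eta$. Scale $\pi$ in
(\ref{Gal}) so that all $v_j=\pi(x_j^2)$ are integers. Choose a functional
$(c_j)$ dominated by $\nu$ with $\sum c_jv_j\ne0$. Put
$y_j^\pm=\tau\pm\delta(u+\ell x_j)$. If $I$ passes the test, then
\begin{equation}
  \Big|R(\tau)+\sum_jc_j\big(\omega(y_j^+)-\omega(y_j^-)\big)\Big|
  \ll\eps^{\eta/2},\qquad
  R(\tau)=\frac u\eps\sum_jc_jh(u+\ell x_j).
\label{Acc}
\end{equation}
Here $|R'|\ll u\ell^p/\eps\ll\eps^{-\kappa}$. We take $H=\eps^{-2\kappa}$, so that
$R$ varies by $O(\eps^\kappa)$ on a cell.

Let $\Theta$ have the coordinates $\phi_j^\pm=y_j^\pm/\eps$ and
$\psi_j^\pm=f(y_j^\pm)/\eps$ modulo $1$. Obtain $\Theta'$ by replacing each
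$\psi_j^+$ with $\psi_j^++tv_j$, where $t$ is uniform on $[0,1]$ and independent
of $\tau$. We check the hypothesis of Lemma~\ref{LmCo}. Let $k_j^\pm$ be the
frequencies of the $\psi_j^\pm$. The two Fourier coefficients agree if
$\sum k_j^+v_j=0$. Otherwise that of $\Theta'$ vanishes, and we must bound that
of $\Theta$.

Put $m_r^\pm=\sum_jk_j^\pm x_j^r$. In the present case $m_2^+\ne0$. Let $r\le2$ be
least with $(m_r^+,m_r^-)\ne(0,0)$. The $\phi_j^\pm$ are linear in $z$, so the
phase $\Psi$ satisfies $\eps\Psi''=\sum\mu_iF_i$ by (\ref{Mom}). Here $\mu_i=0$
for $i<r$, and
\begin{gather*}
  \mu_r=\ell^r\big(m_r^++(-1)^rm_r^-\big),\qquad
  \mu_{r+1}=(r+1)u\ell^r\big(m_r^+-(-1)^rm_r^-\big)+O(H\ell^{r+1}),\\
  |\mu_i|\ll H2^i\ell^ru^{i-r}\qquad(i\ge r).
\end{gather*}
The two brackets are not both zero. By (\ref{Liou}), and since $u$ and $\ell/u$
are $O(\eps^\eta)$, the first term with a nonzero bracket dominates the rest of
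the series. Thus $\Psi''=A(F_i+o(1))$ for some $i\le3$, where
\[
  H^{-C}\eps^{-\eta}\ll H^{-C}u\ell^2/\eps\ll|A|\ll H/\eps .
\]
Lemma~\ref{LmAn}(b) gives the required bound if $\kappa$ is small. So $\Theta$
and $\Theta'$ can be coupled, cell by cell, at mean distance $O(H^{-1/2})$.

Each single pair $(\phi_j^\pm,\psi_j^\pm)$ can be coupled in the same way to a
uniform pair independent of the cell. Indeed, a nonzero frequency of
$\psi_j^\pm$ is the case $r=0$ above, and the other nonzero frequencies give
geometric sums of normalised size $O(\eps/u)$. Apply Lemma~\ref{LmSt} to
$\Theta$ and to $\Theta'$ through this uniform pair. By (\ref{omega}), the
expression inside the modulus in (\ref{Acc}) is at mean distance $O(\eps^c)$
from
\[
  R_Z+\sum_jc_j\big(\Xi_{a_Z}(\phi_j^+,\psi_j^++tv_j)
     -\Xi_{a_Z}(\phi_j^-,\psi_j^-)\big),
\]
formed from the coordinates of $\Theta'$. Here $R_Z$ and $a_Z$ are the values of
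$R$ and $\sigma f'$ at a fixed point of the cell. As a function of $t$, the last
expression is piecewise linear, with $O(1)$ pieces and slope
$-\sum c_jv_j\ne0$. So it lies in $[-\Delta,\Delta]$ with probability
$O(\Delta)$. Markov's inequality now shows that (\ref{Acc}) has probability
$O(\eps^c)$.
\end{proof}

%=====================================================================
\section{The distribution of the round-off error}\label{SecErr}
%=====================================================================

\subsection{The limiting series}

Let $d\ge1$ and $D=d(d+1)/2$. Let $L,\chi_0,\dots,\chi_d$ be independent, Haar
distributed additive homomorphisms $\K\to\T$. Thus the values of each of them at
$\Q$-independent elements are independent and uniform. Put
$P(x)=\sum_{r=0}^d\chi_r(x^r)$. By the Vandermonde determinant, any $d+1$ of the
variables $P(x)$, $x\in\Lambda$, are independent and uniform. For $d=\infty$ we
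let all $P(x)$ be uniform, and independent of each other and of $L$. Define
\begin{equation}
\begin{gathered}
  W=\sum_{x\in\Lambda}\frac{B(x)}x\rho(L(x)),\qquad
  V_d(a)=\sum_{x\in\Lambda}\frac{B(x)}x\rho\big(P(x)+a\rho(L(x))\big),\\
  X_d(a)=aW+V_d(a)=\sum_{x\in\Lambda}\frac{B(x)}x\,\Xi_a(L(x),P(x)),
\end{gathered}
\label{Ser}
\end{equation}
as limits in mean of the sums over $|x|<K$. Their convergence, and later their
tails, rest on the next lemma.

\begin{lm}\label{LmRes}
Let $g(n)=\alpha_0+\dots+\alpha_dn^d$, where $\alpha_1,\dots,\alpha_d$ are
independent and uniform in $\T$, and $\alpha_0$ is an arbitrary random variable.
Put $S_R=\sum_{0<|n|\le R}\rho(g(n))/n$ and $Y_i=(i+1)^{C_0}$, with $C_0=C_0(d)$
large.

\noindent{\rm(a)} $S=\lim S_R$ exists almost surely, and $\E|S-S_R|\ll R^{-c}$.

\noindent{\rm(b)} For $k\ge0$ and $i\ge1$, let $\mathcal R_{k,i}$ be the event
that
\begin{equation}
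  \|q\alpha_l\|\le Y_i\,\e^{-l(k+i)}\quad(1\le l\le d)
\label{Res}
\end{equation}
for some integer $1\le q\le Y_i$. Put $\mathcal M_k=\bigcup_i\mathcal R_{k,i}$.
Then $\Pr(\mathcal R_{k,i})\ll Y_i^{d+1}\e^{-D(k+i)}$ and
$\Pr(\mathcal M_k)\ll\e^{-Dk}$. Outside $\mathcal M_k$ we have
$S-S_{\e^k}=O(1)$.

\noindent{\rm(c)} Almost surely there are $k$, $i$ and $q\le Y_i$, depending only
on $\alpha_1,\dots,\alpha_d$, such that (\ref{Res}) holds, $|S|\le k+O(1)$, and
\begin{equation}
  |S|\le\frac1q\sum_{r=0}^{q-1}
    \min\Big\{k,\ \log\frac1{\|g(r)-\frac12\|}\Big\}+C\log Y_i .
\label{Str}
\end{equation}
\end{lm}
\begin{proof}
We use the quantitative Weyl theorem \cite[Proposition~4.3]{GT} in this form:
if $0<\eta\le\frac12$ and $|\sum_{n=1}^M\rho(g(n))|>\eta M$, then some
$1\le q\le\eta^{-C}$ satisfies $\|q\alpha_l\|\le\eta^{-C}M^{-l}$ for
$1\le l\le d$. (The cited statement has Lipschitz test functions and the
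binomial basis. One encloses $\rho$ between Lipschitz functions and multiplies
$q$ by $d!$.)

Enlarge $C$, and suppose that no such $q$ exists for $M=R$. Then all partial
sums of $\rho(g(\pm n))$ over $n\le M\le R$ are at most $\eta R$ in modulus,
those with $M\le\eta R$ trivially so. By partial summation, $S_M$ varies by
$O(\eta)$ on $R/\e\le M\le R$. The probability that such a $q$ exists is
$O(\eta^{-C(d+1)}R^{-D})$. The choice $\eta=R^{-c}$ gives (a). The choice
$R=\e^{k+i}$, $\eta=(i+1)^{-2}$ gives (b).

The event $\mathcal M_0$ is certain when $C_0$ is large. By the Borel--Cantelli
lemma, there is a last $k$ for which $\mathcal M_k$ occurs. Choose corresponding
$i$ and $q$, and put $R=\e^k$, $Y=Y_i$. Since $\mathcal M_{k+1}$ fails,
$S=S_R+O(1)$. Hence $|S|\le k+O(1)$, and for (\ref{Str}) we may assume $R>q$.

By (\ref{Res}), $g=g_0+g_1$, where $g_0$ has period $q$ modulo $1$ and
$|g_1(n)|\le dY|n|/R$ for $|n|\le R$. The terms with $|n|\le q$ contribute
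$O(\log Y)$. Fix a residue $r$, and put $\beta=\|g_0(r)-\frac12\|$ and
$R'=\beta R/(dY)$. For $n\equiv r\pmod q$ with $q<|n|<R'$ no jump of $\rho$ is
crossed, so $\rho(g(n))=\rho(g_0(r))-g_1(n)$. The constant part cancels between
positive and negative $n$ up to $O(1/q)$. The part $g_1$ also contributes
$O(1/q)$. The remaining terms in this residue class contribute at most
\[
  q^{-1}\log\min\{R,\,dY/\beta\}+O(1/q).
\]
Finally $\|g(r)-\frac12\|\le\beta+dY^2/R$, which implies
$\min\{R,dY/\beta\}\le2dY^2\min\{R,\|g(r)-\frac12\|^{-1}\}$.
\end{proof}

Replacing $1/(n+x_j)$ by $1/n$ changes a series with bounded numerators by
$O(1)$, and its tail beyond $K$ by $O(1/K)$. So, up to $O(1)$, the variable $W$
is the convex combination, with weights $B_j$, of the sums $S$ for the linear
polynomials $L(x_j)+nL(1)$. Similarly, for $d<\infty$, the variable $V_d(0)$ is
the convex combination of the sums $S$ for
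\begin{equation}
  P(n+x_j)=\sum_{l=0}^d\alpha_{j,l}n^l,\qquad
  \alpha_{j,l}=\chi_l(1)+\sum_{r>l}\binom rl\chi_r(x_j^{r-l}).
\label{Coef}
\end{equation}
For each $j$, this triangular form shows that $\alpha_{j,0},\dots,\alpha_{j,d}$
are independent and uniform.

Given $L$, the terms of $V_d(a)$ are orthogonal. Together with
Lemma~\ref{LmRes}(a), this proves that the series (\ref{Ser}) converge, and that
for bounded $a$
\begin{equation}
  \E\Big|\sum_{|x|>K}\frac{B(x)}x\,\Xi_a(L(x),P(x))\Big|\ll K^{-c}.
\label{Tail}
\end{equation}

\subsection{Nodes far from the singularity}

We now prove the analogue of (\ref{Tail}) for the actual errors.

\begin{lm}\label{LmFar}
Fix $\eta>0$. If $\ell\ge\eps^{1-\eta}$ and $1\le K\le K'\le1/\ell$, then
\[
  \bigg(\E\Big|\sum_{x\in\Lambda,\ K<|x|<K'}\frac{B(x)}x\,
     \omega(\tau+\delta\ell x)\Big|^2\bigg)^{1/2}\ll K^{-c}.
\]
\end{lm}
\begin{proof}
By dyadic decomposition we may assume that $K'\le2K$ and that $K$ is large.
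There are $O(K)$ terms, with coefficients $O(1/K)$. Put $H=K^\kappa$ with
$\kappa$ small. For a node $x$ write $s=1-\ell x\in(0,2)$ and
$y=\tau+\delta\ell x=1-\delta s$. Nodes with $s<1/H$ occur only if $K\gg1/\ell$,
and there are $O(K/H)$ of them. We discard them.

Let $b$ be a fixed power of two such that the spacing of the machine numbers in
$[-1,1]$ and in $f([-1,1])$ is at most $b\eps$. Put $\phi=y/(b\eps)$ and
$\psi=f(y)/(b\eps)$. We mark the quantities belonging to a second node by a bar.
Call the pair $(x,\bar x)$ exceptional if $\|(ks+\bar k\bar s)/b\|<\ell$ for some
integers with $0<\max\{|k|,|\bar k|\}\le H$. For given $k\ne0$, $\bar k$ and
$\bar x$, this has $O(H)$ solutions $x$. So there are $O(H^3K)$ exceptional
pairs.

Take any other pair, and note that $|s-\bar s|\ge\ell$. Consider
$\Psi=k\phi+\bar k\bar\phi+l\psi+\bar l\bar\psi$, with a nonzero frequency vector
bounded by $H$. If $l=\bar l=0$, the normalised exponential sum over any
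subinterval of $J$ is geometric, and is $O(\eps/\ell)$. Otherwise write
\[
  F''(z)=z^\alpha U(z),\qquad U'(z)=z^{\beta-1}U_1(z),\qquad U(0)U_1(0)\ne0,
\]
which is possible since $F$ is not a polynomial. Then
\[
  b\eps\Psi''(z)=z^\alpha\Big(A_1U(z\bar s)
     +A_2\frac{U(zs)-U(z\bar s)}{s^\beta-\bar s^\beta}\Big),
\]
where $A_1=ls^{\alpha+2}+\bar l\bar s^{\alpha+2}$ and
$A_2=ls^{\alpha+2}(s^\beta-\bar s^\beta)$. The quotient equals $z^\beta/\beta$ times
an average of $U_1(zt)$ over $t$ between $s$ and $\bar s$. Divide the right hand
side by $A=|A_1|+|A_2|$. The result is bounded in $\Omega$, and one of its
Taylor coefficients of orders $\alpha$ and $\alpha+\beta$ is bounded away from
zero. These functions therefore form an admissible family. Since
$H^{-C}\ell\ll A\ll H$, Lemma~\ref{LmAn}(b) bounds the normalised sum by
$O((H^C\eps^\eta)^c)$. For small $\kappa$ this is $O(H^{-6})$.

Let $b\eps v$ and $b\eps w$ be the spacings at $y$ and at the value of $f$ that is
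rounded. Then
\[
  \omega(y)/b=t+\rho_w(\psi+t),\qquad t=\sigma f'(y)\rho_v(\phi)+O(\eps).
\]
Rounding is monotone, so $v$ and $w$ are piecewise monotone in $\tau$, with $O(1)$
pieces. Hence we can choose the cells so that, on each cell, each of
$v,w,\bar v,\bar w$ is either constant or less than $1/H$. In the second case we
replace it by zero, at the cost $O(1/H)$. Lemma~\ref{LmCo} couples
$(\phi,\psi,\bar\phi,\bar\psi)$ to a uniform point of $\T^4$ independent of the
cell. By Lemma~\ref{LmSt}, $\omega(y)$ and $\omega(\bar y)$ are at mean distance
$O(H^{-1/8})$ from two bounded variables which, given the cell, are independent
and have mean zero. Thus $|\E\,\omega(y)\omega(\bar y)|\ll H^{-1/8}$, and the mean
square of the sum is $O(H^3/K+H^{-1/8})$.
\end{proof}

\subsection{The limit law}

\begin{tw}\label{ThLaw}
Under the assumptions of Section~\ref{SecSet}, let $N=N(\eps)\to\infty$ and
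$\log(1/\eps)/\log N\to s$, where $1<s\le\infty$ and $s$ is not an integer. Put
$d=\lfloor s\rfloor$. Let the mesh be either
\begin{itemize}
\item[\rm(U)] uniform with $N$ subintervals, or
\item[\rm(A)] produced by the recursion with $T=N^{-p}$, where $s>p+1$.
\end{itemize}
Then $\tau$, $L$, $P$ and a copy $\tau'$ of $\tau$ can be realised together, with
$\tau'$ independent of $(L,P)$, so that
\[
  \E\,\big|\mathcal E(\tau)/\eps-X_d(\sigma f'(\tau'))\big|\longrightarrow0 .
\]
If $s<\infty$, the left hand side is $O(\eps^c)$.
\end{tw}
\begin{proof}
\emph{Reduction to the nearest nodes.} In case (U) put $\ell=1/N$. In case (A)
use Lemma~\ref{LmMesh}, and put $U_k=[kw,(k+1)w]$ and $\ell=\ell_{U_0}(\tau)$. As
$G(\cdot,0)$ is analytic, $\ell(\tau)$ is piecewise constant, with $O(\log N)$
pieces. We claim that for integers $1\le K\le N^{1/2}$
\begin{equation}
  \E\Big|\frac{\mathcal E}\eps-\sum_{|x|<K}\frac{B(x)}x\,
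     \omega(\tau+\delta\ell x)\Big|\ll K^{-c}.
\label{Red}
\end{equation}
In case (U) this is (\ref{Unif}) with Lemma~\ref{LmFar}.

In case (A), compare the actual mesh with the mesh that divides each $U_k$ into
parts of length $\ell_{U_k}$. They differ only on those $U_k$ for which the
conclusion of Lemma~\ref{LmMesh}(b) fails. A dyadic interval $I$ contributes
$O(\int_Idu/u)$ to $\mathcal E/\eps$ if $0\notin I$, and $O(1)$ if $0\in I$. All
lengths are $\gg1/N$. So a failure on $U_0$ costs $O(\log N)$, and a failure on
$U_k$ costs $O(1/k)$. The mean difference is $O(N^{-c}\log N)$.

For the second mesh, apply Lemma~\ref{LmFar} to every $U_k$ with $k\ge1$, and to
each of the $O(\log N)$ possible steps. The nodes involved have $|x|\ge w^2N$.
So the total is $O(w^{-1}(w^2N)^{-c}\log N)$, where $c$ does not depend on the
exponent $\kappa$ of Lemma~\ref{LmMesh}. For small $\kappa$ this is a negative
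power of $N$. On $U_0$, Lemma~\ref{LmSub} gives $\Pr(\ell\ge2^i/N)\ll2^{-ci}$. By
Lemma~\ref{LmFar} and the Cauchy--Schwarz inequality for each value of $\ell$,
the nodes with $|x|>K$ contribute $O(K^{-c})$ in the mean. This proves
(\ref{Red}).

\emph{The nearest nodes for $s<\infty$.} For some $\eta>0$ we have
\[
  \ell^d/\eps\ge\eps^{-\eta},\qquad\ell^{d+1}/\eps\le\eps^\eta .
\]
Fix a subgroup $\Gamma\cong\Z^{n_Q}$ of $\K$ containing all $x_j^r$ with
$0\le r\le d$. Define homomorphisms $\Gamma\to\T$ by
\[
  L^\tau(y)=\frac{y\,\delta\ell}\eps,\qquad
  \chi_r^\tau(y)=\frac{y\,(\delta\ell)^rf^{(r)}(\tau)}{r!\,\eps}\quad(0\le r\le d).
\]
Their values on a basis of $\Gamma$ form a point $\Theta$ of a fixed torus. Let
$H$ be a small power of $1/\eps$, and choose cells on which $\ell$ is constant. A
nonzero frequency vector bounded by $H$ gives a phase
$\Psi=L^\tau(y_*)+\sum\chi_r^\tau(y_r)$. The elements $y_*,y_0,\dots,y_d$ of $\Gamma$
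are not all zero, and the nonzero ones satisfy (\ref{Liou}).

If all $y_r$ vanish, the exponential sum over a cell is geometric with ratio
$\ee(y_*\ell)$. Its normalised size is $O(H^C\eps/\ell)$. Otherwise, for the least
$r$ with $y_r\ne0$,
\[
  \Psi''=\frac{y_r\ell^r}\eps\big(F_r+O(H^C\ell)\big),
\]
and Lemma~\ref{LmAn}(b) gives $O((H^C\eps^\eta)^c)$. So Lemma~\ref{LmCo} couples
$\Theta$, at mean distance $O(H^{-1/2})$, to the restrictions to $\Gamma$ of
$L,\chi_0,\dots,\chi_d$, taken independent of the cell. Draw $\tau'$ afresh from
the machine numbers in the cell of $\tau$. Then $\tau'$ is uniform on $J_\eps$,
independent of $(L,P)$, and $|\tau-\tau'|\le1/H$.

Let $|x|<K$ and $y=\tau+\delta\ell x$. As $\tau\in\eps\Z$, modulo $1$ we have
\[
  y/\eps\equiv L^\tau(x),\qquad
  f(y)/\eps\equiv\sum_{r=0}^d\chi_r^\tau(x^r)+O(K^{d+1}\eps^\eta).
\]
The coordinates of $x^r$ in $\Gamma$ are $O(K^d)$, and
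$f'(y)=f'(\tau')+O(K\ell+1/H)$. Take for $K$ the integer part of a sufficiently
small power of $1/\eps$. By (\ref{omega}) and Lemma~\ref{LmSt} with $Z=\tau'$,
\[
  \E\big|\omega(y)-\Xi_{\sigma f'(\tau')}(L(x),P(x))\big|\ll\eps^c .
\]
The sum of $B(x)/|x|$ over $|x|<K$ is $O(\log K)$. With (\ref{Red}) and
(\ref{Tail}), this proves the theorem for $s<\infty$.

\emph{The nearest nodes for $s=\infty$.} Fix $K$ and take $H=\log N$. Let
$\Theta$ consist of the values of $L^\tau$ on a basis of the group generated by
$\Lambda$, and of the numbers $f(\tau+\delta\ell x)/\eps$ with $|x|<K$. If the
frequencies $k_x$ of the latter are not all zero, then $y_r=\sum k_xx^r\ne0$ for
some $r<2K(m+1)$. By (\ref{Mom}), the same formula for $\Psi''$ holds, and
$\ell^r/\eps\ge\eps^{-1/2}$. Lemmas~\ref{LmCo} and~\ref{LmSt} apply as before.
The upper limit of the expectation in the theorem is thus $O(K^{-c})$, and we
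let $K$ tend to infinity slowly.
\end{proof}

\subsection{Large errors caused by the arguments}

A large error arises when many nodes are nearly ties and are rounded in opposite
directions on the two sides of $\tau$. This suggests a definition. A
\emph{tie set} is a nonempty set $S\subset\Lambda$ such that $S+q=S$ for some
integer $q\ge1$, and every integer relation $\sum n_xx=0$ between elements of $S$
has $\sum n_x$ even. The second condition says that some homomorphism from the
group generated by $S$ to $\T$ equals $\frac12$ on $S$. Let $\rk S$ be the
dimension of the $\Q$-span of $S$, and put
\begin{equation}
  B(S)=\frac1q\sum_{x\in S\cap(0,q)}B(x),\qquad
  \gamma_Q=\inf_{S\text{ a tie set}}\frac{\rk S}{B(S)} .
\label{gamma}
\end{equation}
The set $x_0+2^l\Z$ is a tie set for large $l$. Hence $1\le\gamma_Q<\infty$.

\begin{lm}\label{LmW}
As $\lambda\to\infty$, $\Pr(|W|>\lambda)=\exp(-(\gamma_Q+o(1))\lambda)$.
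\end{lm}
\begin{proof}
\emph{Upper bound.} The polynomials $L(x_j)+nL(1)$ have a common slope. So
Lemma~\ref{LmRes}(c), with $d=1$, gives the same $k,i,q$ for all $j$. Put $Y=Y_i$
and $t(x)=-\log\|L(x)-\frac12\|$. Let $S_t$ be the union of the progressions
$x+q\Z$ with $x\in\Lambda\cap(0,q)$ and $t(x)>t$. Then (\ref{Str}) gives
\begin{equation}
  |W|\le\int_0^kB(S_t)\,dt+C\log Y .
\label{Wint}
\end{equation}

We claim that $S_t$ is empty or a tie set when $C\log Y<t<k$, with $C$ large.
Otherwise there is a relation $n_0q+\sum n_xx=0$, over $x\in S_t\cap(0,q)$, with
$\sum n_x$ odd. It involves $O(Y)$ vectors of a fixed lattice, with coordinates
$O(Y)$. Select a maximal independent subset of them. By Cramer's rule, each of
the other vectors satisfies a nontrivial integer relation with this subset, with
coefficients at most $Y^C$. Subtracting even multiples of these relations keeps
$\sum n_x$ odd. In this way we make the coefficients outside the subset, and
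hence all coefficients, at most $Y^C$. Now apply $L$ and use
$\|L(q)\|\le Y\e^{-k}$. We obtain $\frac12\le Y^C\e^{-t}$, which proves the claim.

Put $y_1=q$. Go through $\Lambda\cap(0,q)$ in order of decreasing $t(x)$, and keep
each element that is $\Q$-independent of those already chosen. This gives
$y_1,\dots,y_r$, with $r\le n_Q$, such that
$\rk S_t\le1+\#\{l\ge2:t(y_l)>t\}$. Also $-\log\|L(q)\|\ge k+i-\log Y$. So by
(\ref{gamma}) and (\ref{Wint}), the inequality $|W|>\lambda$ implies
\[
  -\log\|L(y_1)\|+\sum_{l=2}^rt(y_l)\ \ge\ \gamma_Q\lambda+i-C\log Y_i .
\]
For a fixed independent tuple, the $r$ terms on the left are independent. Each
is $\log2$ plus a standard exponential variable. For given $i$ there are at most
$Y_i^C$ tuples. Hence, for $0<\eta<1$,
\[
  \Pr(|W|>\lambda)\ll\sum_{i\ge1}Y_i^C\,\e^{-(1-\eta)(\gamma_Q\lambda+i)}
  \ll\e^{-(1-\eta)\gamma_Q\lambda}.
\]

\emph{Lower bound.} Fix a tie set $S$ with period $q$ and rank $r$. Constants may
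now depend on $S$. Let $y_1,\dots,y_r$ be a basis of the group $\Gamma_S$
generated by $S$, and let $\chi:\Gamma_S\to\{0,\frac12\}$ be the homomorphism
equal to $\frac12$ on $S$. For $M=\e^k$ and a small fixed $\kappa$, the event
\[
  \mathcal B:\qquad\|L(y_l)-\chi(y_l)-y_l/M\|\le\kappa/M\quad(1\le l\le r)
\]
has probability $(2\kappa/M)^r$. On it, $L(q)\equiv\beta$ with $0<\beta\asymp1/M$,
and $\|L(x)-\frac12\|\ll1/M$ for $x\in S\cap(0,q)$.

For $x\in\Lambda\cap(0,q)$, the part of the progression $x+q\Z$ in $(-M,M)$
contributes to $W$ the amount
\[
  B(x)\sum_{1\le n\le M/q}\frac{\rho(L(x)+n\beta)-\rho(L(x)-n\beta)}{qn}+O(1).
\]
Rounding is monotone, so the numerator is at least $-2n\beta$. It is at least
$1-2n\beta$ if $x\in S$ and $n\ge C$. So these parts add up to at least
$B(S)k-C$. By Lemma~\ref{LmRes}(b), $W\ge B(S)k-k_0-C$ on
$\mathcal B\setminus\mathcal M_{k+k_0}$.

Choose $z_2,\dots,z_r\in2\Gamma_S$ such that $1,z_2,\dots,z_r$ are independent. On
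$\mathcal B$ we have $\|L(z_l)\|\ll1/M$, while $\mathcal M_{k+k_0}$ depends only
on $L(1)$. Hence $\Pr(\mathcal B\cap\mathcal M_{k+k_0})\ll\e^{-k_0}M^{-r}$. For a
large fixed $k_0$ this is less than $\frac12\Pr(\mathcal B)$. Therefore
$\Pr(W>\lambda)\gg\exp(-\lambda r/B(S))$.
\end{proof}

\subsection{Large errors caused by the values}

\begin{lm}\label{LmV}
Let $d<\infty$.

\noindent{\rm(a)} For $\lambda\ge1$,
$\ \e^{-(1+n_QD)\lambda}\ll\Pr(|V_d(0)|>\lambda)\ll\e^{-(1+D)\lambda}$.

\noindent{\rm(b)} For $0<t<D$, $\ \E\big(\e^{t|V_d(a)|}\mid L\big)$ is bounded
uniformly in $a$ and $L$.
\end{lm}
\begin{proof}
(a) For the upper bound it suffices to treat the sum $S$ for one polynomial $g$
in (\ref{Coef}). If $|S|>\lambda$, then by Lemma~\ref{LmRes}(c) some
$\mathcal R_{k,i}$ with $k\ge\lambda-C$ occurs, and
$\|g(r)-\frac12\|\le Y_i^C\e^{-\lambda}$ for some $0\le r<Y_i$. The constant term
of $g$ is uniform and independent of $\mathcal R_{k,i}$. So
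\[
  \Pr(|S|>\lambda)\ll\sum_{k\ge\lambda-C}\ \sum_{i\ge1}Y_i^C\e^{-D(k+i)}\e^{-\lambda}
  \ll\e^{-(1+D)\lambda}.
\]

For the lower bound, let $M=\e^k$, let $\kappa$ be small, and let $y$ run through
a basis of the group $\Gamma$ from the proof of Theorem~\ref{ThLaw}. The event
\[
  \mathcal B:\quad\|\chi_0(1)-\tfrac12\|\le\frac1M,\quad
  \Big\|\chi_1(y)-\frac yM\Big\|\le\frac\kappa M,\quad
  \|\chi_r(y)\|\le\frac\kappa{M^r}\ \ (2\le r\le d)
\]
has probability $\asymp M^{-1-n_QD}$. On it, (\ref{Coef}) gives
$P(n+x_j)\equiv\frac12+(1+O(\kappa))n/M+O(1/M)$ for $|n|\le M$. Hence
$\rho(P(n+x_j))=\frac12\operatorname{sgn}n+O(|n|/M)$ for $C\le|n|\le M/4$. So
$S_M\ge k-C$ for every $j$.

Let $\mathcal M^j$ be the event $\mathcal M_{k+k_0}$ for the $j$th polynomial.
Choose a $\Q$-basis $1,z_2,\dots,z_{n_Q}$ of $\K$ inside $\Gamma$. For fixed $j$,
the variables $\chi_0(1)$, $\alpha_{j,r}$ and $\chi_r(z_l)$, with $1\le r\le d$
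and $l\ge2$, are independent and uniform, again by the triangular form of
(\ref{Coef}). On $\mathcal B$ we have $\|\chi_r(z_l)\|\ll M^{-r}$. Therefore
\[
  \Pr(\mathcal B\cap\mathcal M^j)\ll M^{-1}\,\e^{-D(k+k_0)}\,M^{-(n_Q-1)D}.
\]
For a large fixed $k_0$, no $\mathcal M^j$ occurs on at least half of
$\mathcal B$. There $V_d(0)\ge k-k_0-C$.

(b) We use the main conjecture in Vinogradov's mean value theorem, proved by
Bourgain, Demeter and Guth \cite{BDG} (and trivial for $d=1$): for every
$\eta>0$,
\[
  \int_{\T^d}\Big|\sum_{n=1}^R\ee(\alpha_1n+\dots+\alpha_dn^d)\Big|^{2D}d\alpha
  \ll R^{D+\eta}.
\]
Expanding the even power shows that the bound persists if the terms are
multiplied by coefficients of modulus at most $1$.

Fix $L$. Consider the terms of $V_d(a)$ with $x=n+x_j$, for one $j$, one sign of
$n$, and $R<|n|\le2R$. Replace the outer $\rho$ by its Fej\'er mean of order
$\lceil R^{2D}\rceil$. This changes their sum by $O(R^{-1/2})$ in the
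$L^{2D}$ norm. The $l$th Fourier coefficient of $\rho$ is $O(1/|l|)$, and the
shifts $a\rho(L(x))$ produce only unimodular factors. So the sum has norm
$O(R^{-1/2+\eta})$. Adding dyadic blocks gives the same bound for all terms with
$|x|>R$. The terms with $|x|\le R$ add up to at most $\log R+C$ in modulus. With
$R=\e^{\lambda-C-1}$, Markov's inequality gives
$\Pr(|V_d(a)|>\lambda\mid L)\ll\e^{-D(1-2\eta)\lambda}$.
\end{proof}

We can now return to the actual computation.

\begin{tw}\label{ThTail}
Make the assumptions of Theorem~\ref{ThLaw}, with $s<\infty$. Put $D=d(d+1)/2$
and $A=\max_J|f'|$. Let $\Pi_\eps(\lambda)$ be the proportion of $\tau\in J_\eps$
with $|\mathcal E(\tau)|>\lambda\eps$. There is $c>0$ such that the following
hold for all small $\eps$, uniformly in $1\le\lambda\le c\log(1/\eps)$.

\noindent{\rm(a)} If arguments and values are rounded, then for every fixed
$0<\eta<1$
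\[
  \e^{-(\gamma_Q/A+\eta)\lambda}\ll\Pi_\eps(\lambda)
  \ll\e^{-(\min\{\gamma_Q/A,\,D\}-\eta)\lambda}.
\]
In particular, the rate is exactly $\gamma_Q/A$ when $A\ge\gamma_Q/D$.

\noindent{\rm(b)} If only values are rounded, then
\[
  \e^{-(1+n_QD)\lambda}\ll\Pi_\eps(\lambda)\ll\e^{-(1+D)\lambda}.
\]
In particular, $\Pi_\eps(\lambda)\asymp\e^{-(1+D)\lambda}$ when the nodes are
rational.
\end{tw}
\begin{proof}
By Theorem~\ref{ThLaw}, $\mathcal E/\eps$ and $X_d(\sigma f'(\tau'))$ differ by more
than $1$ with probability $O(\eps^{c_1})$, for some $c_1>0$. For small $c$ this is
negligible compared with all the stated bounds. So it suffices to prove them for
$X_d(\sigma f'(\tau'))$. Part (b) is then Lemma~\ref{LmV}(a).

For $|a|\le A$ and $0<t<\min\{\gamma_Q/A,D\}$, Lemmas~\ref{LmW} and~\ref{LmV}(b)
give $\E\,\e^{t|X_d(a)|}\ll\E\,\e^{tA|W|}<\infty$. This is the upper bound in (a).
Lemma~\ref{LmV}(b) also gives $\Pr(|V_d(a)|\le C\mid L)\ge\frac12$, and so
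\[
  \Pr(|X_d(a)|>\lambda)\ge\tfrac12\Pr(|aW|>\lambda+C).
\]
Restrict $\tau'$ to a fixed subinterval on which $|f'|$ is close to $A$, and apply
Lemma~\ref{LmW}.
\end{proof}

\begin{wn}\label{Cor}
Under the same assumptions,
$\max_{\tau\in J_\eps}|\mathcal E(\tau)|\asymp\eps\log(1/\eps)$.
\end{wn}
\begin{proof}
All subintervals have length $\gg1/N$, so $|\mathcal E|\ll\eps\log N$, as in
\cite{KW}. By Theorem~\ref{ThTail}, $\Pi_\eps(c\log(1/\eps))>0$.
\end{proof}

\begin{uw}
The subtraction and the division in (\ref{hDef}) may also be rounded. On the
intervals used in our proofs, this adds $O(\eps)$ to each value of $\fl h$. Then
(\ref{Est}) and (\ref{Acc}) still hold, and the error on a given mesh changes by
$O(\eps)$. So Theorems~\ref{ThTol} and~\ref{ThTail} and Corollary~\ref{Cor} remain
true.
\end{uw}

%=====================================================================
\section{Examples}\label{SecEx}
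%=====================================================================

\subsection{The midpoint rule}

Here $\Lambda=\frac12+\Z$ is itself a tie set, so $\gamma_Q=1$. If only values are
rounded, the tail rates on uniform meshes are $2,4,7,11,\dots$ for
$d=1,2,3,4,\dots$.

The dependence between the errors is already visible in the variance. We have
$W=4\sum\rho(k\beta)/k$, summed over odd $k>0$, with $\beta=L(\frac12)$ uniform.
Franel's formula $\E\rho(k\beta)\rho(l\beta)=\gcd(k,l)^2/(12kl)$ holds for odd
$k,l$, and gives
\[
  \E W^2=\frac43\sum_{k,l\ \mathrm{odd}}\frac{\gcd(k,l)^2}{k^2l^2}
  =\frac43\cdot\frac{(\pi^2/8)^3}{\pi^4/96}=\frac{\pi^2}4 .
\]
Independent errors would give $\pi^2/12$.

\subsection{The $(15,7)$ Gauss--Kronrod pair}

Let $Q$ be the $15$-point Kronrod rule, and let $\nu$ be the modulus of its
difference from the $7$-point Gauss rule. Then $p=14$. Write $x_j=(1+\xi_j)/2$.
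The nonzero $\xi_j$ are the roots of
\begin{gather*}
  g(\xi)=429\xi^6-693\xi^4+315\xi^2-35,\\
  k(\xi)=\xi^8-\frac{36}{17}\xi^6+\frac{7794}{17^2\cdot19}\xi^4
    -\frac{202548}{7\cdot17^3\cdot19}\xi^2
    +\frac{52932681}{7\cdot17^4\cdot19^2\cdot23}.
\end{gather*}
The polynomial $g$ is Eisenstein at $7$, and the reversed polynomial of $23k$ is
Eisenstein at $23$. So both are irreducible.

\emph{The tolerance.} In (\ref{Gal}) take the trace divided by $n_Q$. It maps
every $\xi_j$ to $0$. It maps $\xi_j^2$ to $0$ at the centre, to $\frac7{13}$ at
the roots of $g$, and to $\frac9{17}$ at the roots of $k$. On $[-1,1]$, the
difference of the two rules has total weight $-0.7938\ldots$ at the roots of $g$
and $1.0023\ldots$ at the roots of $k$ (see the tables in \cite{Quadpack}). Since
\[
  \tfrac9{17}\cdot1.0023\ldots-\tfrac7{13}\cdot0.7938\ldots=0.103\ldots\ne0,
\]
condition (\ref{Gal}) holds. The critical tolerance is thus $\eps^{14/15+o(1)}$.
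On crossing it, the exponent of $1/\eps$ in the cost jumps from $1/15$ to at least
$2/5$. For $T=C\eps$ or $T=C\eps\log(1/\eps)$ it is at least $1/2$.

\emph{The tail.} We claim that $1$ and the seven positive $\xi_j$ are
$\Q$-independent. The inertia group at $23$ of the splitting field of $gk$ has
order prime to $23$, so it is cyclic. By the Eisenstein property, a generator
$\iota$ permutes the roots of $k$ in an $8$-cycle. It commutes with
$\xi\mapsto-\xi$, so $\iota^4$ acts on these roots as $-1$. It fixes the roots of
$g$, because the leading coefficient and the discriminant of the seventh Legendre
polynomial involve no prime above $13$. Applying $\iota^4$ to a relation shows
that its part involving the roots of $k$ vanishes separately. That part has the
form $R(\iota)\xi$ with $\deg R<4$. As $t^4+1$ is irreducible, $R=0$.

In the same way, inertia at $7$ gives a $6$-cycle on the roots of $g$, whose cube
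acts as $-1$. So the rational part of the relation vanishes. Since
$t^3+1=(t+1)(t^2-t+1)$, a remaining nontrivial relation would force one positive
root of $g$ to be the sum of the other two. These roots are $0.405\ldots$,
$0.741\ldots$ and $0.949\ldots$, so the claim follows.

Consequently $\Lambda$, and every nonempty periodic subset of it, is a tie set.
A tie set of rank $r+1$ involves at most $r$ pairs $\pm\xi_j$ besides the centre.
On $[0,1]$ the centre has weight $0.104741$, and the pairs have the total weights
\[
  0.204433,\quad0.190351,\quad0.169005,\quad0.140653,\quad0.104790,\quad
  0.063092,\quad0.022935 .
\]
The infimum in (\ref{gamma}) is attained by the centre together with the three
heaviest pairs:
\[
  \gamma_Q=4/0.66852\ldots=5.983\ldots
\]
Suppose that $T=\eps^\theta$, where $0<\theta<14/15$ and $14/\theta$ is not an
integer, and that arguments and values are rounded. Then $d\ge15$ and $D\ge120$.
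So the tail rate of the round-off error is exactly $5.983\ldots/A$ whenever
$A\ge0.05$.

%=====================================================================
\section{Conclusions}
%=====================================================================

For correctly rounded analytic, non-polynomial integrands, and for the meshes of
Theorem~\ref{ThTail}, both estimates of \cite{KW} describe actual rounding
errors. The typical error is of order $\eps$, and the largest error over the
machine numbers is of order $\eps\log(1/\eps)$. The model of independent errors
predicts the first order correctly, but not the distribution or its tails. With a
local acceptance test, an estimator of order $p\ge4$ and condition (\ref{Gal}),
the tolerance must exceed both estimates by a power of $1/\eps$ if the cost is to
stay at its usual level.

The results have several limits. They are asymptotic, and do not conflict with
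the double precision experiments in \cite{KW}. The codes used there also have
global stopping tests, which we have not analysed. We have not treated integer
values of $s$, or integrands evaluated by a chain of rounded operations. Finally,
we have not determined the exact cost below the critical tolerance, or the exact
tail rate in the cases where the two bounds of Theorem~\ref{ThTail} differ.

\end{document}
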